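# An Impossibility Theorem for Linear Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a reward function from human feedback is a form of preference aggregation in which the output must be expressible by a model. In classical voting, Kemeny's rule satisfies Pareto optimality, pairwise majority consistency and separability. Ge et al. (2024) found that natural adaptations of classical rules to linear reward models lose at least one of these axioms. We prove that every rule does, and we determine when this happens for random data. For $m$ candidates with independent Gaussian features in $\mathbb R^d$, the three axioms are compatible if $d\le2$ or $d\ge m-1$. Throughout the remaining range $3\le d\le m-2$, the probability that they are compatible tends to zero uniformly as $m\to\infty$. The rule may be tailored to the features, and need not be anonymous, continuous or derived from a loss. Beyond two dimensions, then, the axioms typically require a model large enough to express every ranking.

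## 1 Introduction

In reinforcement learning from human feedback (RLHF), comparisons made by many people are distilled into one reward function. When these people disagree, the training procedure acts as a voting rule. Ge et al. [2] formalized this view as *linear social choice*: candidates have feature vectors, and both individual and collective rankings must come from linear rewards.

They showed that the usual convex losses violate two basic axioms. *Pareto optimality* (PO) asks that unanimous comparisons be respected. *Pairwise majority consistency* (PMC) asks that the majority relation be returned whenever a linear reward can express it. They also studied *separability*: if two groups lead to the same ranking, then so does their union. This axiom matters whenever datasets are pooled, and it holds for every rule that selects a ranking by adding up scores over voters.

Classically, Kemeny's rule has all three properties. In the linear model, Ge et al. found that it loses PO, and that enforcing PO destroys its separability. Their own rule, leximax Copeland subject to PO, is not separable either. They left open which axioms can be satisfied together. We ask two questions: *Does any linear rule recover the three classical guarantees? And if not, is the obstacle a contrived instance, or typical data?*

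### 1.1 Our Approach

We fix the candidates and quantify over all rules for them. This rules out the standard arguments. There is no loss function to analyze. We cannot exploit a given rule by adding clones, because the rule is chosen after the features. Symmetry arguments are unavailable, because random features have no symmetries.

Instead, we identify a combinatorial pattern of feasible rankings, called a *trap*, on which no rule satisfies the three axioms. We then show that random features contain a trap. In fixed dimension, it lies in a tiny region of parameter space. When $d$ is close to $m$, we find it by representing rankings as closed walks. A lifting argument covers the dimensions in between.

### 1.2 Our Results

In Section 3, we prove that the axioms are incompatible on an explicit set of 17 candidates in $\mathbb R^3$. On larger instances, every separable PMC rule can be made to overrule a unanimous electorate on a constant fraction of all pairs.

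Section 4 contains our main theorem: for Gaussian features, the axioms are incompatible with high probability whenever $3\le d\le m-2$. Section 5 shows that both endpoints are exact.

| Dimension | A rule satisfying PO, PMC and separability |
|---|---|
| $d\le 2$ | always exists |
| $3\le d\le m-2$ | exists with probability tending to $0$, uniformly in $d$ |
| $d\ge m-1$ | exists almost surely |

All three axioms are needed for the impossibility. Leximax Copeland subject to PO satisfies PO and PMC, and linear Kemeny satisfies PMC and separability [2]. Returning the most frequently submitted ranking, with ties broken in a fixed order, satisfies PO and separability.

### 1.3 Related Work

Earlier impossibility results in this model concern restricted families of rules. Ge et al. [2] treat convex losses and rules that see only the majority relation. Hollender and Kraiczy [4] extend the failure of convex losses to polynomial and ReLU rewards, and recover PO under uniformly distributed comparison directions. Nasipuri et al. [7] enforce PO and PMC by giving each candidate a slack variable. Halpern et al. [3] survey the area.

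Young and Levenglick [11] characterized Kemeny's rule by neutrality, separability and a Condorcet condition. Our use of convex cones of profiles follows that tradition, and we borrow McGarvey's [6] method of realizing majority margins.

In judgment aggregation, the analogue of Kemeny's rule is the median rule. It can violate unanimity [5], and Nehring and Pivato [8] characterize it using a stronger majoritarian axiom together with continuity. Nehring, Pivato and Puppe [9] relate unanimity violations under sequential majority voting to the sizes of minimal inconsistent sets. Our proof for $d\le2$ uses their idea. These results do not yield our impossibility, since PMC and separability allow many rules besides Kemeny's, including weighted and sequential ones.

Finally, Lemma 4.2 is in the spirit of Reitzner and Schneider [10], who show that every type of simple polytope occurs in a Poisson hyperplane mosaic.

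## 2 The Linear Social Choice Model

We use the model of [2]. There is a set $C$ of $m$ candidates with distinct features $x_a\in\mathbb R^d$. A ranking is *feasible* if, for some $\theta\in\mathbb R^d$, the rewards $\langle\theta,x_a\rangle$ strictly decrease along it. Applying an invertible affine map to the features does not change the feasible rankings.

A *profile* $\pi$ assigns a feasible ranking to each member of a nonempty finite set of voters in $\mathbb N$. A *rule* $f$ for the given candidates maps profiles to feasible rankings. The *margin* $\mu_{ab}(\pi)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. We identify a ranking with its $\pm1$ margin vector. The *average* of a profile is $\mu(\pi)$ divided by the number of voters.

**Definition 2.1 (PO).** If all voters in $\pi$ prefer $a$ to $b$, then $f(\pi)$ places $a$ above $b$.

**Definition 2.2 (PMC).** If $\sigma$ is feasible and $\mu_{ab}(\pi)>0$ whenever $a\succ_\sigma b$, then $f(\pi)=\sigma$.

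**Definition 2.3 (Separability).** If $\pi$ and $\pi'$ have disjoint sets of voters and $f(\pi)=f(\pi')=\sigma$, then $f(\pi\cup\pi')=\sigma$.

For example, let $L(\sigma_i,\sigma)$ be any real-valued loss, possibly depending on all the features. Minimizing $\sum_iL(\sigma_i,\sigma)$ over feasible $\sigma$, with ties broken in a fixed order, is separable. Indeed, if two profiles share a minimizer, then the minimizers for their union are exactly the shared ones. This covers every weighting of pairwise accuracy, as well as maximum likelihood estimation of a ranking from independent, identically distributed votes [1].

We call the features *generic* if $d\ge 2$ and no two pairs of candidates have parallel difference vectors. For $d\ge2$, Gaussian features are almost surely generic. A vector is *$\xi$-aligned* with $h$ if some positive multiple of it is within distance $\xi$ of $h$. We write $e_1,e_2,\dots$ for the standard basis vectors.

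## 3 Separable Rules

### 3.1 Traps

Throughout this subsection, the features are generic and $f$ satisfies PMC and separability.

Call a multiset of feasible rankings *$\sigma$-recurrent* if $f$ outputs $\sigma$ on infinitely many profiles that have this multiset of votes and pairwise disjoint sets of voters. By the pigeonhole principle, every nonempty finite multiset is $\sigma$-recurrent for some $\sigma$. This device lets us avoid assuming anonymity.

Let $D_\sigma$ consist of all nonempty finite sums of positive rational multiples of margin vectors of $\sigma$-recurrent multisets. If $u\in D_\sigma$ and the integer $k>0$ is sufficiently divisible, then by separability $ku$ is the margin vector of a profile with output $\sigma$. This profile can be chosen to avoid any given finite set of voters.

Our first lemma says that the output cannot switch from $\sigma$ to $\tau$ when every disputed margin moves toward $\sigma$.

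**Lemma 3.1.** *Let $\sigma\ne\tau$ be feasible, $u\in D_\sigma$ and $v\in D_\tau$. Then $v_{ab}\le u_{ab}$ for some pair with $a\succ_\sigma b$ and $b\succ_\tau a$.*

*Proof.* We first show that every antisymmetric vector of even integers is a margin vector. Given $a,b$, choose $\theta$ orthogonal to $x_a-x_b$ and to the difference vector of no other pair. For small $\eta>0$, the two parameters $\pm\theta+\eta(x_a-x_b)$ both place $a$ above $b$, and they disagree on every other pair. Adding such pairs of voters gives the claim.

Suppose the lemma fails. Choose a rational antisymmetric vector $w$ such that, for each $a\succ_\sigma b$,
$$u_{ab}<w_{ab}<v_{ab}\ \text{ if } b\succ_\tau a,\qquad w_{ab}>\max(u_{ab},v_{ab})\ \text{ if }a\succ_\tau b .$$
For a sufficiently divisible $k$, there are disjoint profiles $\pi,\pi',\pi''$ with margins $ku$, $kv$ and $k(w-u-v)$, where $f(\pi)=\sigma$ and $f(\pi')=\tau$.

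The profile $\pi'\cup\pi''$ has margin vector $k(w-u)$, so its output is $\sigma$ by PMC. Separability gives $f(\pi\cup\pi'\cup\pi'')=\sigma$. The profile $\pi\cup\pi''$ has margin vector $k(w-v)$, so its output is $\tau$. Separability now gives $f(\pi\cup\pi'\cup\pi'')=\tau$, a contradiction. ∎

Let $\rho$ be a tournament on $C$, and index margin vectors by the pairs as oriented by $\rho$. A ranking then has coordinate $+1$ where it agrees with $\rho$ and $-1$ where it *reverses* $\rho$.

**Definition 3.2 (Trap).** A *trap* consists of a tournament $\rho$ and disjoint sets of pairs $U,B_1,\dots,B_4$. The sets $B_j$ are called *bundles*, and a feasible ranking is *admissible* if it agrees with $\rho$ on $U$. We require the following.

- **(T1)** Every admissible ranking reverses all pairs of at least one bundle.
- **(T2)** For each $j$, some feasible ranking $\tau_j$ reverses $B_j$ and nothing else.
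- **(T3)** Each $B_j$ contains four disjoint nonempty *test sets*. For each test set $S\subseteq B_j$, some profile of admissible rankings has an average $z^S$ that is $1$ on $S$, $0$ on $B_j\setminus S$, $1/3$ on the other three bundles, and nonnegative elsewhere.

Intuitively, a rule must give up one of the four bundles. PO forces it to protect each quarter of that bundle in turn, and separability adds these four obligations into one that it cannot meet.

**Lemma 3.3.** *Suppose there is a trap. Then on some profile, $f$ overrules a unanimous electorate either on a pair in $U$ or on every pair of a test set. In particular, $f$ fails PO.*

*Proof.* Suppose neither happens. Let $z$ be the average of a profile of admissible rankings, and assume all its coordinates are positive. The multiset of votes is $\sigma$-recurrent for some $\sigma$, so $z\in D_\sigma$. By our supposition $\sigma$ is admissible, so it reverses some $B_j$.

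We claim that $\sigma=\tau_j$. Otherwise, $\tau_j$ agrees with $\rho$ on every pair where the two differ. By PMC, $\eta\tau_j\in D_{\tau_j}$ for all rational $\eta>0$. For small $\eta$, the vector $z$ exceeds $\eta\tau_j$ on all these pairs, contradicting Lemma 3.1. Using our supposition again, we conclude:

> (†) Every such $z$ lies in $D_{\tau_j}$ for some $j$ such that $z$ is not identically $1$ on any test set of $B_j$.

For $i\neq j$, Lemma 3.1 also gives:

> (‡) If $u\in D_{\tau_i}$ and $v\in D_{\tau_j}$, we cannot have both $v<u$ throughout $B_i$ and $v>u$ throughout $B_j$.

The vector $z^0=(\tau_1+\dots+\tau_4)/4$ is $1/2$ on the bundles and $1$ elsewhere. By (†), we may label the bundles so that $z^0\in D_{\tau_1}$. Let $S_1,\dots,S_4$ be the test sets of $B_1$, and put
$$u=0.99\,z^{S_1}+0.01\,(\tau_2+\tau_3+\tau_4)/3 .$$
This vector is positive, is $1$ on $S_1$, and is $1/3$ on $B_2\cup B_3\cup B_4$. By (†), we may label these three bundles so that $u\in D_{\tau_2}$.

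For $k=1,\dots,4$, put
$$v^k=0.99\,z^{S_k}+0.01\,\tau_2 .$$
This vector is positive, is $1$ on $S_k$, is $0.32$ on $B_2$, and is $0.34$ on $B_3\cup B_4$. By (†), it lies in $D_{\tau_j}$ for some $j\ne1$. Comparing it with $u$ in (‡) excludes $j=3$ and $j=4$. Hence $v^k\in D_{\tau_2}$.

It follows that $v=(v^1+\dots+v^4)/4\in D_{\tau_2}$. Since the test sets are disjoint, $v\le0.2575$ on $B_1$, while $v=0.32$ on $B_2$. But $0.6\,z^0\in D_{\tau_1}$ equals $0.3$ on both bundles. This contradicts (‡). ∎

### 3.2 An Explicit Instance

The next lemma, proved in Appendix A.1, supplies the geometry of a trap. We say that $y$ is *positive on* $h$ if $\langle y,h\rangle>0$, and similarly for other signs.

**Lemma 3.4.** *There are four families $H_j=\{h_{j,0},\dots,h_{j,4}\}\subset\mathbb R^3$, with $h_{1,0}=e_1$, such that:*

1. *any four vectors, one from each family, have the origin in the interior of their convex hull;*
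2. *for each $j$, some $y$ is negative on $H_j$ and positive on the other three families;*
3. *for all $j,k$ and $i\ne j$, there are $y^+,y^-$ that are both positive on $h_{j,k}$ and on $H_i$, and that have opposite nonzero signs on each remaining vector.*

We call the finitely many points in parts 2 and 3 *witnesses*. All three properties are open and unaffected by positive scaling. So for small $\xi>0$ they remain true, with the same witnesses, when each $h_{j,k}$ is replaced by any number of vectors $\xi$-aligned with it.

**Lemma 3.5.** *Let $d=3$ and let $\xi$ be sufficiently small. Suppose the pairs can be oriented and partitioned into classes $S_{j,k}$ so that the difference vectors in $S_{j,k}$ are $\xi$-aligned with $h_{j,k}$. If the sixteen classes with $k\ge1$ are nonempty, then there is a trap with $U=\emptyset$ and these classes as test sets.*

*Proof.* Let $\rho$ be the given orientation and $B_j=\bigcup_kS_{j,k}$. Parts 1 and 2 of Lemma 3.4 give (T1) and (T2). For each $i\ne j$, the witnesses in part 3 induce two rankings whose sum is $2$ on $S_{j,k}\cup B_i$ and $0$ elsewhere. The six rankings obtained from the three choices of $i$ give (T3). ∎

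**Theorem 3.6.** *For every $n\ge1$, there are $16n+1$ candidates in $\mathbb R^3$ for which no rule satisfies PO, PMC and separability. Moreover, every separable PMC rule has a profile on which it overrules a unanimous electorate on at least a $1/256$ fraction of all pairs.*

*Proof.* List the sixteen vectors $h_{j,k}$ with $k\ge1$ as $h^1,\dots,h^{16}$. Choose features $x_0,\dots,x_{16n}$ with
$$x_{i-1}-x_i=\varepsilon^sh^s,\qquad s=\lceil i/n\rceil .$$
For sufficiently small $\varepsilon$, each difference $x_i-x_{i'}$ with $i<i'$ is $(\xi/2)$-aligned with $h^{\lceil (i+1)/n\rceil}$. Perturb the features slightly to make them generic.

Lemma 3.5 gives a trap with $U=\emptyset$. Each test set has at least $\binom{n+1}2\ge\frac1{256}\binom{16n+1}2$ pairs. Now apply Lemma 3.3. ∎

## 4 Random Features

The instance above uses sixteen widely separated scales, so one might hope that ordinary data avoid the problem. Our main result shows that Gaussian data do not.

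**Theorem 4.1.** *Let the features of $m$ candidates be independent standard Gaussian vectors in $\mathbb R^d$. Let $p(m,d)$ be the probability that some rule for these candidates satisfies PO, PMC and separability. Then*
$$\lim_{m\to\infty}\ \max_{3\le d\le m-2}p(m,d)=0 .$$

*Proof.* We use two lemmas, proved in Appendices A.2 and A.3. The first says that in fixed dimension, a change of coordinates displays any prescribed list of difference vectors, with all other differences close to one axis.

**Lemma 4.2.** *Fix $d\ge2$, $\xi>0$ and targets $\ell_1,\dots,\ell_K\in\mathbb R^d$. Let $x_1,\dots,x_m$ be independent standard Gaussian vectors, and let $x_0$ be deterministic with $\|x_0\|\le\log m$. With probability $1-o(1)$, uniformly in $x_0$, there are an invertible linear map $\Lambda$ and disjoint pairs $(a_i,b_i)$ in $\{1,\dots,m\}$ such that:*

- *$\|\Lambda(x_{a_i}-x_{b_i})-\ell_i\|<\xi$ for $i=1,\dots,K$;*
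- *for every other pair $\{a,b\}\subseteq\{0,\dots,m\}$, one of $\pm\Lambda(x_a-x_b)$ is $\xi$-aligned with $e_1$.*

We call the pairs $(a_i,b_i)$ *special*. The second lemma will let us carry a trap from four dimensions to many.

**Lemma 4.3.** *Let $F$ be a set of $d-3$ independent standard Gaussian points in $\mathbb R^d$, and let $W$ be the span of their differences. Given $F$, let $w_1,\dots,w_{22}$ be independent with law $N(0,2I_W)$. With probability tending to $1$ as $d\to\infty$, there is an ordering of $F$ such that every $\theta$ inducing this ordering satisfies $\langle\theta,w_i\rangle\le0$ for all $i$.*

By Lemma 3.3, it suffices to show that a trap exists with probability tending to $1$ along every sequence with $m\to\infty$ and $3\le d\le m-2$. Every such sequence has a subsequence of one of the following four kinds, so it is enough to treat these.

**Case 1: $d=3$.** Apply Lemma 4.2 with the sixteen targets $h_{j,k}$, $k\ge1$, ignoring $x_0$, and transform the features by $\Lambda$. Put each special pair in its class $S_{j,k}$. All other pairs, suitably oriented, are aligned with $e_1=h_{1,0}$, so they can go in $S_{1,0}$. Lemma 3.5 gives a trap.

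**Case 2: $d\ge4$ is constant.** Scale the witnesses of Lemma 3.4 to have norm less than $1$, and replace each witness $y$ by $\hat y=(1,y,0,\dots,0)\in\mathbb R^d$. We use the targets
$$\ell_{j,k}=(-\beta,h_{j,k},0,\dots,0)\quad(1\le j,k\le4),\qquad\qquad e_1\pm e_i\quad(2\le i\le d).$$
Call the targets of the second kind *bounding*. For small $\beta>0$, the sign of $\hat y$ on $\ell_{j,k}$ is the sign of $y$ on $h_{j,k}$. Each $\hat y$ is also positive on $e_1$ and on all bounding targets.

Choose one $\ell_{j,k}$ for each $j$. By part 1 of Lemma 3.4, a positive combination of these four vectors equals $-e_1$. Together with the bounding targets, they therefore positively span $\mathbb R^d$. This property and the signs of the witnesses survive small perturbations.

Apply Lemma 4.2 with $\xi$ small, and transform the features by $\Lambda$. Let $\rho$ orient the special pairs as given, and every other pair so that it is aligned with $e_1$. Let $B_j$ consist of the four pairs with targets $\ell_{j,k}$, each forming its own test set. Let $U$ contain all pairs outside the bundles. Positive spanning gives:

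> (∗) No parameter vector strictly agrees with $\rho$ on all bounding pairs and on one pair from each bundle.

This proves (T1). The witnesses $\hat y$ induce admissible rankings, which give (T2) and (T3) as in Lemma 3.5.

**Case 3: $d\to\infty$ and $m-d\to\infty$.** Let $F$ consist of the first $d-3$ candidates. Let $W$ be the span of their feature differences, and let $V=W^\perp$, which has dimension $4$.

All members of $F$ have the same projection $x_0$ onto $V$. The mean of a Gaussian sample is independent of its differences, so $x_0$ has law $N(0,I_V/(d-3))$ given $V$. Thus $\|x_0\|\le1$ with high probability. Given $F$, the projections of the other candidates onto $V$ and onto $W$ are independent standard Gaussians in these spaces.

Apply the construction of Case 2 inside $V$, to $x_0$ and the other $m-d+3$ projected points. With high probability it gives a trap with $22$ disjoint special pairs, none involving $x_0$. These pairs are selected without looking at the $W$-projections of the candidates outside $F$. Hence the $W$-components $w_1,\dots,w_{22}$ of their difference vectors have the law in Lemma 4.3. With high probability, $F$ has an ordering as in that lemma.

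Extend $\rho$ by replacing $x_0$ with the members of $F$ in this order. Keep the same bundles, and put all other pairs in $U$. Since $F$ is affinely independent, some vector in $W$ induces the chosen ordering. Adding a small positive multiple of it to each witness in $V$ proves (T2) and (T3).

For (T1), let $\theta$ induce an admissible ranking, and let $\theta_V$ be its projection onto $V$. Then $\theta$ induces the chosen ordering of $F$. For each special pair,
$$\langle\theta_V,x_{a_i}-x_{b_i}\rangle=\langle\theta,x_{a_i}-x_{b_i}\rangle-\langle\theta,w_i\rangle\ \ge\ \langle\theta,x_{a_i}-x_{b_i}\rangle .$$
So $\theta_V$ strictly agrees with $\rho$ on every special pair on which $\theta$ does. By (∗) for the projected points, $\theta$ reverses an entire bundle.

**Case 4: $q=m-d-1\ge1$ is constant.** We use Gale duality. The space of affine dependences
$$\Big\{c\in\mathbb R^C:\ \sum_ac_a=0,\ \sum_ac_ax_a=0\Big\}$$
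is a uniformly random $q$-dimensional subspace of the sum-zero vectors. We may therefore realize it as the column space of a matrix with rows $g_a=\gamma_a-\bar\gamma$, where the $\gamma_a$ are independent standard Gaussians in $\mathbb R^q$ with sample mean $\bar\gamma$.

A vector $r\in\mathbb R^C$ is a linear reward plus a constant exactly when $\sum_ar_ag_a=0$. Given a ranking, let $P_t$ be the sum of $g_a$ over its first $t$ candidates, and let $r_{(t)}$ be the reward of its $t$-th candidate. Since $P_m=0$, summation by parts gives
$$\sum_ar_ag_a=\sum_{t=1}^{m-1}\big(r_{(t)}-r_{(t+1)}\big)P_t .$$
So the ranking is feasible exactly when $0$ is a strictly positive combination of $P_1,\dots,P_{m-1}$. In particular, it is infeasible if all these points have positive first coordinate. It is feasible if the origin is interior to the convex hull of some of them.

Fix a basis $p_1,\dots,p_q$ of $\mathbb R^q$ whose members have first coordinate $1$ and average $e_1$. The origin is interior to the convex hull of $p_1,\dots,p_q,-e_1$. Consider the sequence of steps that begins with
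$$p_1,\ p_2-p_1,\ \dots,\ p_q-p_{q-1},\ e_1-p_q$$
and continues with four copies of the block
$$2e_1,\ 2e_1,\ 2e_1,\ 2e_1,\ -2e_1,\ -6e_1 .$$
The partial sum is $e_1$ before and after each block.

Since $\bar\gamma\to0$ and the Gaussian law has full support, with high probability there are distinct candidates whose vectors $g_a$ match these $q+25$ steps to any fixed accuracy. Let $\rho$ rank them in this order, followed by all remaining candidates in decreasing order of the first coordinate of $g_a$. Along this last part, the first coordinates of the partial sums form a concave sequence from a positive value to $0$. They are therefore positive until the final step.

Name the first five candidates of block $j$, in order, $a_{j,1},\dots,a_{j,4},b_j$, and call this set $A_j$. Let $B_j=\{(a_{j,k},b_j):1\le k\le4\}$, with singleton test sets. Let $U$ contain every pair that does not lie inside one of the sets $A_j$. The rankings that agree with $\rho$ on $U$ are obtained by permuting each $A_j$ in place. If the accuracy is fine enough, there are two possibilities for such a ranking.

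- If no $b_j$ is first in $A_j$, then every $P_t$ with $t<m$ has positive first coordinate. The ranking is infeasible.
- If some $b_j$ is first in $A_j$, then the partial sums include points close to $p_1,\dots,p_q$ and $-e_1$. The ranking is feasible.

This gives (T1). It also gives (T2), where $\tau_j$ moves $b_j$ to the front of $A_j$.

For the test pair $(a_{j,k},b_j)$, take two voters for each $i\ne j$. One submits $\tau_i$. The other submits $\tau_i$ with $A_j$ reordered to begin with $a_{j,k}\succ b_j$. All six rankings are admissible. Their average is $1$ on the test pair, $0$ on the rest of $B_j$, $1/3$ on the other bundles, and nonnegative elsewhere. This gives (T3) and completes the proof. ∎

## 5 The Linear Kemeny Rule

The *linear Kemeny rule* [2] returns a feasible ranking with the fewest pairwise disagreements with the voters. We break ties in a fixed order. Equivalently, the rule maximizes the total margin of the strict majority comparisons that its output respects. It satisfies all three axioms in the dimensions that Theorem 4.1 leaves out.

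**Theorem 5.1.** *If $d\le2$, or if the features are affinely independent, then linear Kemeny satisfies PO, PMC and separability. For Gaussian features, affine independence holds almost surely when $d\ge m-1$.*

*Proof.* Separability was shown in Section 2. Under the hypothesis of PMC, the majority ranking is the unique maximizer, so PMC holds. For PO, suppose that all voters prefer $a$ to $b$, but the output $\sigma$ places $b$ above $a$.

Let $d\le2$, and let $G$ be the set of strict majority comparisons that $\sigma$ respects. We claim that some feasible ranking respects $G\cup\{(a,b)\}$. Otherwise, the origin lies in the convex hull of the corresponding difference vectors. By Carathéodory's theorem, at most three of these comparisons are already inconsistent with every linear reward. One of them is $(a,b)$, because $\sigma$ respects $G$. The others have a common supporter, because any two strict majorities intersect. That voter also prefers $a$ to $b$, a contradiction. The ranking given by the claim scores strictly higher than $\sigma$, which is impossible.

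If the features are affinely independent, every ranking is feasible and the classical argument applies. Unanimity on $(a,b)$ implies $\mu_{ac}\ge\mu_{bc}$ for all $c$. Swapping $a$ and $b$ in $\sigma$ lowers the number of disagreements by
$$\mu_{ab}+\sum_{c:\ b\,\succ_\sigma c\,\succ_\sigma a}(\mu_{ac}-\mu_{bc})>0,$$
again a contradiction. ∎

## 6 Discussion

We close with the interpretation and limits of these results.

First, the conflict comes from restricting the set of rankings, and no choice of aggregation method removes it. For large random instances, it appears as soon as the dimension drops from $m-1$ to $m-2$. A designer who wants both PO and PMC must accept that two datasets can each lead to the same ranking while their union leads to another. The failure of separability in leximax Copeland subject to PO is thus unavoidable.

Second, separability concerns rankings. A rule that minimizes a smooth loss over parameters need not satisfy it, so our theorem complements the results on such losses [2, 4] and does not subsume them.

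Third, Theorem 4.1 is asymptotic. Its proof gives no useful numerical threshold, and the violation it produces may involve only one pair. Theorem 3.6 shows that a constant fraction of pairs can be affected in the worst case. We do not know how many must be affected for Gaussian features.

Finally, for fixed $d$ the Gaussian assumption is inessential. After the targets are scaled down, the proof of Lemma 4.2 applies to any bounded density with bounded support that is bounded away from zero on some ball. It remains open whether, for fixed $d\ge3$, every sufficiently large candidate set in general position makes the axioms incompatible.

## A Deferred Proofs

### A.1 Proof of Lemma 3.4

Let $h_1=e_1$, $h_2=e_2$, $h_3=e_3$, $h_4=-(1,1,1)$ and $t=(1,2,3)$. Any three of these five vectors are linearly independent. For small $\delta>0$, define
$$h_{j,k}=h_j+k\delta t\qquad(0\le k\le4).$$
Part 1 holds because the origin is interior to the convex hull of $h_1,\dots,h_4$. For part 2, choose $y$ with $\langle y,h_i\rangle=1$ for the three indices $i\ne j$. Then $\langle y,h_j\rangle=-3$, and these signs persist for small $\delta$.

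For part 3, write $h=h_{j,k}$. Let $w$ be the shortest vector with $\langle w,h\rangle=0$ and $\langle w,h_i\rangle=1$. It stays bounded as $\delta\to0$. Set
$$y^\pm=\pm(h\times h_i)+\sqrt\delta\,w+\delta^2h .$$
Then
$$\begin{aligned}
\langle y^\pm,h_{j,k}\rangle&=\delta^2\|h\|^2,\\
\langle y^\pm,h_{i,l}\rangle&=\sqrt\delta+O(\delta),\\
\langle y^\pm,h_{j,l}\rangle&=\pm(l-k)\,\delta\,\langle h_j\times h_i,t\rangle+O(\delta^{3/2})&&(l\ne k),\\
\langle y^\pm,h_{s,l}\rangle&=\pm\langle h_j\times h_i,h_s\rangle+O(\sqrt\delta)&&(s\ne i,j).
\end{aligned}$$
The triple products are nonzero, so all signs are as required when $\delta$ is small. ∎

### A.2 Proof of Lemma 4.2

Implicit constants depend only on $d$, $\xi$ and the targets. Put $\varepsilon=m^{-2-1/(2K)}$. Choose unit vectors $v_1,\dots,v_m$ equally spaced on a quarter of a great circle. Let $\Lambda_s$ be an orthogonal map taking $v_s$ to $e_1$, followed by division of the first coordinate by $\varepsilon$.

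Take $2K$ disjoint groups of $\lfloor m/(2K)\rfloor$ indices from $\{1,\dots,m\}$. Let $E_i$ be the set of ordered pairs with first member in group $2i-1$ and second member in group $2i$. Let $N_{s,i}$ count the pairs $(a,b)\in E_i$ with
$$\|\Lambda_s(x_a-x_b)-\ell_i\|<\xi .$$
This condition places $x_a-x_b$ in a uniformly bounded set of volume $\Theta(\varepsilon)$, so it has probability $\Theta(\varepsilon)$. Hence $\lambda_i=\mathbb E N_{s,i}=\Theta(m^2\varepsilon)$, independently of $s$.

Call an index $s$ together with one qualifying pair for each $i$ a *hit*. The number of hits is $Y=\sum_s\prod_iN_{s,i}$. Different values of $i$ use independent points, so
$$\mathbb EY=m\prod_i\lambda_i=\Theta(\sqrt m).$$

We estimate $\mathbb E[N_{s,i}N_{s',i}]$ by splitting according to how the two pairs overlap.

- Disjoint pairs contribute at most $\lambda_i^2$.
- Pairs sharing one point contribute $O(m^3\varepsilon^2)=O(\lambda_i^2/m)$, as we see by conditioning on that point.
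- Identical pairs contribute $\lambda_i$ if $s=s'$. If $s\ne s'$, the difference vector must lie in two slabs of width $O(\varepsilon)$ meeting at angle $\Omega(1/m)$. This has probability $O(m\varepsilon^2)$, so the contribution is $O(\lambda_i^2/m)$.

Multiplying over $i$, summing over $s,s'$, and using $\lambda_i\to0$, we obtain
$$\mathbb EY^2\le(1+O(1/m))(\mathbb EY)^2+O(\mathbb EY).$$
By Chebyshev's inequality, $Y>\mathbb EY/2$ with high probability.

Call a hit *spoiled* if some other pair $\{a,b\}\subseteq\{0,\dots,m\}$ has $|\langle v_s,x_a-x_b\rangle|\le\varepsilon\log^2m$. Fix $s$, the $K$ disjoint pairs and the additional pair. These $K+1$ pairs form a forest. The projections of their differences onto $v_s$ are therefore jointly Gaussian with a nonsingular covariance matrix, drawn from a fixed finite list. This remains true when the additional pair contains $0$. The joint density is bounded, so the probability of a hit spoiled by this pair is $O(\varepsilon^{K+1}\log^2m)$.

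Summing over all choices, the expected number of spoiled hits is
$$O(m^2\varepsilon\log^2m)\cdot\mathbb EY=o(\mathbb EY).$$
By Markov's inequality, with high probability fewer than $\mathbb EY/2$ hits are spoiled, so some hit is not.

With high probability we also have $\|x_a\|\le\log m$ for all $a$. Take an unspoiled hit and set $\Lambda=\Lambda_s$. For every other pair, the first coordinate of $\Lambda(x_a-x_b)$ exceeds $\log^2m$ in absolute value, and the remaining coordinates have norm at most $2\log m$. This gives the required alignment for large $m$. ∎

### A.3 Proof of Lemma 4.3

Let $Z\subset\mathbb R^F$ be the space of sum-zero vectors, which has dimension $d-4$. Define $X:Z\to\mathbb R^d$ by $Xc=\sum_{a\in F}c_ax_a$. Its image is $W$, so we can write $-w_i=Xc^i$. Let $M$ be the matrix with columns $c^1,\dots,c^{22}$ and rows indexed by $F$.

It suffices to order the rows so that every proper nonempty partial sum is positive in all $22$ coordinates. Indeed, if $\theta$ induces that order, summation by parts gives
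$$-\langle\theta,w_i\rangle=\sum_{a\in F}c^i_a\langle\theta,x_a\rangle\ge0 .$$

**The law of $M$.** In an orthonormal basis of $Z$, the map $X$ is a $d\times(d-4)$ standard Gaussian matrix. Given $X$, the vectors $c^i$ are independent with law $N(0,2(X^\top X)^{-1})$. Hence the law of $M$ is invariant under orthogonal maps of $Z$, and
$$M^\top M\overset{\text{law}}=2H^\top(X^\top X)^{-1}H,$$
where $H$ is an independent $(d-4)\times22$ standard Gaussian matrix.

We have $H^\top H/d\to I$. By rotational invariance, $M^\top M/(2d)$ therefore has the same limiting law as the leading $22\times22$ block of $(X^\top X)^{-1}$. By the Schur complement formula, that block is the inverse Gram matrix of the first $22$ columns of $X$, projected onto the orthogonal complement of the other $d-26$ columns. These projections are $22$ independent standard Gaussians in a space of dimension $26$. So $M^\top M/d$ converges in law to an almost surely nonsingular matrix.

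Let $G$ be independent of $M$, with rows $g_a=\gamma_a-\bar\gamma$, where the $\gamma_a$ are independent standard Gaussians in $\mathbb R^{22}$. Its columns are independent standard Gaussians in $Z$. By orthogonal invariance, $M$ has the same law as $GA$, where
$$A=(G^\top G)^{-1/2}(M^\top M)^{1/2}.$$
Since $G^\top G/d\to I$, both $\|A\|$ and $\|A^{-1}\|$ are bounded in probability.

We must order the $g_a$ so that their proper partial sums lie in the convex cone $\Gamma=\{z:zA>0\}$. By the bounds on $A$, for every $\eta>0$ there is a finite list of balls avoiding the origin, independent of $d$, such that $\Gamma$ contains one of them with probability at least $1-\eta$ for large $d$. It thus suffices to prove the following for each fixed ball $B(z,3r)$ avoiding the origin: with high probability, some ordering has all proper partial sums in the cone generated by this ball.

**The ordering.** Put first the indices with $\gamma_a\in B(z,r)$, and put last those with $\gamma_a\in B(-z,r)$. Put the others in between, in their original order. With high probability $\|\bar\gamma\|<r$, and the first group has $N=\Omega(d)$ members.

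A partial sum ending in the first group is a sum of vectors in $B(z,2r)$. A proper partial sum ending in the last group is the negative of the sum of the remaining steps, so it is also a sum of vectors in $B(z,2r)$. Both lie in the cone.

The variables $\gamma_a\mathbf 1[\gamma_a\notin B(z,r)\cup B(-z,r)]$ are independent and identically distributed, with mean zero by symmetry. By the law of large numbers, all their partial sums are $o(d)$ uniformly, with high probability. Centering changes these sums by at most $d\|\bar\gamma\|=o(d)$. So every partial sum ending in the middle group lies within $o(d)$ of $N\cdot B(z,2r)$. For large $d$ it therefore lies in $N\cdot B(z,3r)$, as required. ∎
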